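# Smoothing sets for local multigrid and optimal complexity of lowest-order adaptive FEM with the hierarchical basis in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multilevel solvers for symmetric elliptic diffusion problems with piecewise Lipschitz coefficient on bisection meshes in two and three dimensions. Robust local methods smooth at the new vertices of each level and at their neighbors. We ask which of these neighbors are needed. For all smoothing sets that contain the new vertices (and, for polynomial degree $p\ge2$, all vertices of the finest mesh), we determine the condition number of the additive Schwarz preconditioner up to constants independent of the hierarchy and of $p$. In 2D, every vertex must be revisited at bounded intervals while its patch shrinks. In 3D, only the last visit matters. Hence, in 3D, the hierarchical basis plus one smoothing step on the finest mesh gives an $h$- and $p$-robust preconditioner and V-cycle. Moreover, in 3D and for $p=1$, the standard adaptive algorithm with PCG and the *unmodified* hierarchical basis preconditioner converges R-linearly. It attains any prescribed attainable rate with respect to the total cost if its parameters are sufficiently small, although this solver is not uniformly contractive.

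## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polytopal Lipschitz domain. For $f\in L^2(\Omega)$ and a symmetric, uniformly positive definite, piecewise Lipschitz coefficient $\mathbf K$, we study
$$-\operatorname{div}(\mathbf K\nabla u^\star)=f\ \text{ in }\Omega,\qquad u^\star=0\ \text{ on }\partial\Omega. \tag{1}$$
An adaptive finite element method (AFEM) for (1) produces a hierarchy of locally refined meshes, with one linear system per mesh. The results on optimal rates with respect to the total cost in [Ste07, GHPS21, BFM+25] assume a solver of linear cost whose error reduction is uniform along this hierarchy.

Multilevel methods have linear cost if they smooth only where the mesh has changed. The hierarchical basis methods of [Yse86, BDY88] smooth only at new vertices. Under uniform refinement, their condition number grows like $|\log h|^2$ in 2D and like $h^{-1}$ in 3D, and block diagonal scaling does not improve the latter [Ong97]. One established remedy modifies the basis functions [VW97, AH06]. Another adds the neighbors of the new vertices, which gives robust local versions of multigrid and of the preconditioner of [BPX90]; see [WC06, CNX12, WZ17]. In [IMPS24], the second remedy is combined with the patch smoother of [SMPZ08] to obtain robustness in $p$ as well. Hilbert, Miraçi, and Praetorius [HMP26] use this decomposition to build optimal preconditioners for the preconditioned conjugate gradient method (PCG) and for its generalization GPCG from [Bla02].

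The preconditioners of [HMP26] thus extend the hierarchical basis twice. They smooth at the neighbors on every intermediate level, for robustness in $h$. They also smooth at all vertices of the finest mesh, for robustness in $p$. This suggests a question: *given the second extension, how much of the first one is needed?*

We answer it by a two-sided bound for all intermediate choices of smoothing sets (Theorem 1). In 2D, the condition number grows quadratically with the longest run of consecutive hat functions omitted at a single vertex. In 3D, no neighbor is needed on any intermediate level. The reason is that a hat function equals a finer hat function at the same vertex plus hierarchical basis functions around that vertex, and the energies in this expansion decay geometrically in 3D, but not in 2D. The result carries over to the V-cycle and to GPCG (Theorem 8). It also shows that, if the mesh size tends to zero, the infinite hierarchical basis is a frame of $H^1_0(\Omega)$ in 3D but not in 2D (Corollary 7).

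Our last result removes the finest-level smoother as well. For $d=3$ and $p=1$, the adaptive algorithm of [GHPS21, HMP26] has optimal complexity with PCG and the classical hierarchical basis preconditioner (Theorem 10). This requires small adaptivity parameters, and the threshold for the stopping parameter depends on the marking parameters and the target rate. The part of the algebraic error that the solver does not detect is controlled by the residual estimator on a small fraction of the elements, and this turns out to be enough.

Solvers without uniform contraction have been used in nested iteration before. Cascadic multigrid [BD96] compensates by more iterations on coarse levels. Smoothed AFEM [BLP26] calls a uniformly contractive solver periodically. Theorem 10 needs no such modification. We are not aware of earlier versions of Theorem 10 or of Theorem 1, apart from the extreme cases recalled above. Viewing all hat functions of a hierarchy as one generating system goes back to [Gri94, Osw94].

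**Outline.** Section 2 fixes the notation. Section 3 treats additive preconditioners, Section 4 the V-cycle, and Section 5 the adaptive algorithm.

## 2. Setting

### 2.1. Mesh and space hierarchy

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$ that is admissible in the sense of [Ste08] and has an interior vertex. We assume $\mathbf K|_T\in[W^{1,\infty}(T)]^{d\times d}$ for all $T\in\mathcal T_0$. Unless stated otherwise, the constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\mathcal T_0$, and $\mathbf K$.

For $m\ge1$, let $\mathcal T_m=\mathtt{refine}(\mathcal T_{m-1},\mathcal M_{m-1})$ be the coarsest conforming refinement by newest vertex bisection (NVB) in which the elements of $\mathcal M_{m-1}$ are bisected. These meshes are uniformly shape regular, and touching elements have comparable size. By [GSS14], one refinement step bisects each element boundedly often, i.e.,
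$$|T'|\simeq|T|\quad\text{for all }T'\in\mathcal T_m,\ T\in\mathcal T_{m-1}\text{ with }T'\subseteq T. \tag{2}$$

Let $\overline{\mathcal V}_m$ be the set of vertices of $\mathcal T_m$ and $\mathcal V_m$ the set of interior vertices. The patch $\omega_m(z)$ is the union of the closed elements containing $z$, and its size is $h_{m,z}:=|\omega_m(z)|^{1/d}\simeq\operatorname{diam}\omega_m(z)$. For $z\in\mathcal V_m$, the hat function $\varphi_{m,z}$ decreases affinely along each ray from $z$ to $\partial\omega_m(z)$. It is therefore determined by $z$ and its patch. We set $\mathcal N_0:=\mathcal V_0^+:=\mathcal V_0$ and
$$\mathcal N_m:=\mathcal V_m\setminus\mathcal V_{m-1},\qquad \mathcal V_m^+:=\mathcal N_m\cup\{z\in\mathcal V_{m-1}:\omega_m(z)\ne\omega_{m-1}(z)\}.$$
The space $\mathcal X_m^p\subset H_0^1(\Omega)$ consists of the continuous $\mathcal T_m$-piecewise polynomials of degree at most $p$.

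Fix a finest level $\ell$. For $z\in\mathcal V_\ell$, let $m_0<\dots<m_{n(z)}$ be the levels $m\le\ell$ with $z\in\mathcal V_m^+$. Define
$$\psi_{z,j}:=\varphi_{m_j,z},\qquad H_{z,j}:=h_{m_j,z}\qquad\text{for }0\le j\le n(z).$$
These are the distinct hat functions at $z$. The first, $\psi_{z,0}$, is the hierarchical basis function, and the last is the nodal basis function $\psi_{z,n(z)}=\varphi_{\ell,z}$. We call $H_{z,j}$ the size of $\psi_{z,j}$. Let $\mathcal H$ be the set of all $\psi_{z,j}$, and let $\mathcal H_\alpha$, $\alpha\in\mathbb Z$, contain those with size in $(2^{-\alpha},2^{1-\alpha}]$.

### 2.2. Weak formulation

Let $a(v,w):=\int_\Omega\mathbf K\nabla v\cdot\nabla w$ and $\|v\|_a^2:=a(v,v)$. The solution $u^\star\in H_0^1(\Omega)$ of (1) satisfies $a(u^\star,w)=\int_\Omega fw$ for all $w\in H_0^1(\Omega)$. With the $a$-orthogonal projection $\mathcal G_\ell$ onto $\mathcal X_\ell^p$, the Galerkin solution is $u_\ell^\star:=\mathcal G_\ell u^\star$. We denote the Galerkin matrix by $\mathbf A_\ell$. By scaling,
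$$\|\nabla\varphi_{m,z}\|_{L^\infty(\Omega)}\simeq h_{m,z}^{-1},\qquad\|\varphi_{m,z}\|_a^2\simeq h_{m,z}^{d-2}. \tag{3}$$

## 3. Additive Schwarz preconditioners with general smoothing sets

### 3.1. Preconditioner and corresponding main result

Let $\ell\ge1$. We consider all smoothing sets $\mathcal W=(\mathcal W_1,\dots,\mathcal W_\ell)$ with
$$\mathcal N_m\subseteq\mathcal W_m\subseteq\mathcal V_m^+\ \text{ for }m<\ell,\qquad\mathcal N_\ell\subseteq\mathcal W_\ell\subseteq\overline{\mathcal V}_\ell,\qquad\mathcal W_\ell=\overline{\mathcal V}_\ell\ \text{ if }p\ge2. \tag{4}$$
Three choices receive names.

| Name | $\mathcal W_m$ for $m<\ell$ | $\mathcal W_\ell$ | Method |
|---|---|---|---|
| $\mathrm{loc}$ | $\mathcal V_m^+$ | $\overline{\mathcal V}_\ell$ | local method of [IMPS24, HMP26] |
| $\mathrm{new}$ | $\mathcal N_m$ | $\overline{\mathcal V}_\ell$ | the same without neighbors |
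| $\mathrm{HB}$ | $\mathcal N_m$ | $\mathcal N_\ell$ | hierarchical basis, $p=1$ |

For $m<\ell$, let $\mathcal X_{m,z}:=\operatorname{span}\{\varphi_{m,z}\}$. Let $\mathcal X_{\ell,z}$ consist of the functions in $\mathcal X_\ell^p$ that vanish outside $\omega_\ell(z)$. For $p=1$, this space is spanned by $\varphi_{\ell,z}$ if $z\in\mathcal V_\ell$ and is trivial otherwise. Let $\mathcal P_0$ and $\mathcal P_{m,z}$ be the $a$-orthogonal projections of $H_0^1(\Omega)$ onto $\mathcal X_0^1$ and $\mathcal X_{m,z}$. Define
$$\mathcal S_{\mathcal W}:=\mathcal P_0+\sum_{m=1}^\ell\sum_{z\in\mathcal W_m}\mathcal P_{m,z},\qquad\zeta_{\mathcal W}(v)^2:=a(\mathcal S_{\mathcal W}v,v)=\|\mathcal P_0v\|_a^2+\sum_{m=1}^\ell\sum_{z\in\mathcal W_m}\|\mathcal P_{m,z}v\|_a^2.$$
Then $\zeta_{\mathcal W}$ is a seminorm with $\zeta_{\mathcal W}(v)=\zeta_{\mathcal W}(\mathcal G_\ell v)$.

The preconditioner $\mathbf B_{\mathcal W}$ is the symmetric matrix for which $\mathbf B_{\mathcal W}\mathbf A_\ell$ represents $\mathcal S_{\mathcal W}$ on $\mathcal X_\ell^p$. The extreme eigenvalues of $\mathbf B_{\mathcal W}\mathbf A_\ell$ are the extreme values of $\zeta_{\mathcal W}(v)^2/\|v\|_a^2$ on $\mathcal X_\ell^p\setminus\{0\}$. Since $\mathbf B_{\mathcal W}$ arises from $\mathbf B_{\rm loc}$ by omitting local solves, it can be applied at cost $O(\#\mathcal T_\ell)$ for fixed $p$.

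We call an index $j\in\{0,\dots,n(z)\}$ *used* at $z\in\mathcal V_\ell$ if $j=0$ or if $\psi_{z,j}=\varphi_{m,z}$ for some $m$ with $z\in\mathcal W_m$. Let $j(z)$ be the largest used index. Let $g(z)\ge0$ be the length of the longest run of consecutive unused indices. Set
$$\Lambda_{\mathcal W}:=\max_{z\in\mathcal V_\ell}\,(1+g(z))^2\quad\text{if }d=2,\qquad\Lambda_{\mathcal W}:=\max_{z\in\mathcal V_\ell}\frac{H_{z,j(z)}}{h_{\ell,z}}\quad\text{if }d=3.$$

**Theorem 1 (Condition number for general smoothing sets).** *For every NVB hierarchy, every $p\ge1$, and every $\mathcal W$ with (4),*
$$\lambda_{\max}(\mathbf B_{\mathcal W}\mathbf A_\ell)\simeq1\qquad\text{and}\qquad\lambda_{\min}(\mathbf B_{\mathcal W}\mathbf A_\ell)\simeq\Lambda_{\mathcal W}^{-1}. \tag{5}$$
*The constants depend only on $\Omega$, $\mathcal T_0$, and $\mathbf K$. In particular, the condition number $\lambda_{\max}/\lambda_{\min}$ has the following exact orders.*

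| | $\mathrm{HB}$ | $\mathrm{new}$ | $\mathrm{loc}$ |
|---|---|---|---|
| $d=2$ | $\max_z(1+n(z))^2$ | $\max_z(1+n(z))^2$ | $1$ |
| $d=3$ | $\max_zH_{z,0}/h_{\ell,z}$ | $1$ | $1$ |

The proof is given in Section 3.3.

**Remark 2.** Under uniform refinement, the first column gives the classical orders $|\log h|^2$ and $h^{-1}$. For $d=3$ and $p=1$, the second column says that
$$\mathbf B_{\rm HB}+\operatorname{diag}(\mathbf A_\ell)^{-1}$$
is an optimal preconditioner. Indeed, this matrix lies between $\mathbf B_{\rm new}$ and $2\mathbf B_{\rm new}$.

### 3.2. Auxiliary results

Comparing nodal values on $\mathcal T_m$ gives the refinement relation
$$\varphi_{m-1,z}-\varphi_{m,z}=\sum_{y\in\mathcal N_m}\varphi_{m-1,z}(y)\,\varphi_{m,y}\qquad\text{for all }z\in\mathcal V_{m-1}. \tag{6}$$
For given $y\in\mathcal N_m$, at most $d+1$ vertices $z$ satisfy $\varphi_{m-1,z}(y)\ne0$.

**Lemma 3 (Geometry of the hat functions).**

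1. *There are constants $0<\kappa_1\le\kappa_2<1$, depending only on $\mathcal T_0$, with $\kappa_1H_{z,j-1}\le H_{z,j}\le\kappa_2H_{z,j-1}$.*
2. *The number of $\psi\in\mathcal H_\alpha$ whose support meets a given ball of radius $r\ge0$ is $\lesssim(1+2^\alpha r)^d$.*
3. *If $y,z\in\mathcal V_\ell$ are distinct and $\psi_{y,i}(z)\ne0$, then $H_{y,i}\gtrsim H_{z,0}$.*
4. *It holds that $\sum_{z\in\mathcal V_\ell}n(z)\le(d+1)\,\#\mathcal V_\ell$.*

**Proof.** 1. Let $m=m_j$. By (2), every element of $\mathcal T_m$ in $\omega_{m-1}(z)$ has volume $\gtrsim|\omega_{m-1}(z)|$. At least one of these elements belongs to $\omega_m(z)$, and at least one does not.

2. By part 1, each vertex contributes boundedly many functions to $\mathcal H_\alpha$. Let $\varphi_{m,y},\varphi_{m',y'}\in\mathcal H_\alpha$ with $y\ne y'$ and $m\le m'$. Then $\varphi_{m',y'}(y)=0$, and (3) gives $|y-y'|\gtrsim2^{-\alpha}$. All relevant vertices lie in a ball of radius $r+C2^{-\alpha}$, so a volume comparison proves the claim.

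3. Write $\psi_{y,i}=\varphi_{m,y}$. Then $z\notin\mathcal V_m$, so $z\in\mathcal N_{m'}$ for some $m'>m$. An element of $\mathcal T_{m'}$ containing $z$ lies in an element of $\mathcal T_m$ on which $\varphi_{m,y}$ is nonzero. It is thus contained in $\omega_m(y)$.

4. By (6), every change of the hat function at $z$ on level $m$ requires some $y\in\mathcal N_m$ with $\varphi_{m-1,z}(y)\ne0$. Each $y$ accounts for at most $d+1$ changes. ∎

The next lemma is known; see [CNX12, IMPS24]. We include a short proof of the form needed here. A *family* $\mathbf v$ consists of $v_0\in\mathcal X_0^1$ and $v_{m,z}\in\mathcal X_{m,z}$ for $z\in\mathcal W_m$. We write $v_m:=\sum_zv_{m,z}$ and $|\mathbf v|^2:=\|v_0\|_a^2+\sum_{m,z}\|v_{m,z}\|_a^2$. Since each element has $d+1$ vertices,
$$\|v_m\|_a^2\le(d+1)\sum_{z\in\mathcal W_m}\|v_{m,z}\|_a^2. \tag{7}$$

**Lemma 4 (Strengthened Cauchy–Schwarz inequality).** *All families $\mathbf v,\mathbf w$ satisfy*
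$$\Big\|\sum_{m=0}^\ell v_m\Big\|_a\lesssim|\mathbf v|\qquad\text{and}\qquad\Big|\sum_{0\le m'<m\le\ell}a(w_{m'},v_m)\Big|\lesssim|\mathbf w|\,|\mathbf v|. \tag{8}$$

**Proof.** **Step 1.** We show that the matrix with entries $\Gamma_{\psi\phi}:=|a(\psi,\phi)|/(\|\psi\|_a\|\phi\|_a)$, $\psi,\phi\in\mathcal H$, has bounded spectral norm. Let $\psi\in\mathcal H_\alpha$ and $\phi\in\mathcal H_\beta$ with $\tau:=2^{\alpha-\beta}\le1$. By (3), $\Gamma_{\psi\phi}\lesssim\tau^{d/2}$.

Let $\Sigma$ be the union of the boundaries of the elements in the patch of $\psi$. It can be covered by $\lesssim\tau^{1-d}$ balls of radius $2^{-\beta}$. By Lemma 3(2), $\lesssim\tau^{1-d}$ functions in $\mathcal H_\beta$ have a support that meets $\Sigma$.

Any other $\phi\in\mathcal H_\beta$ with $\Gamma_{\psi\phi}\ne0$ is supported in a single element of that patch, and there are $\lesssim\tau^{-d}$ of them. On this element, $\mathbf K\nabla\psi$ has Lipschitz constant $\lesssim2^\alpha$. Since $\int\nabla\phi=0$, we get $\Gamma_{\psi\phi}\lesssim2^{-\beta}\tau^{d/2}\lesssim\tau^{d/2+1}$.

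Hence the block $\mathcal H_\alpha\times\mathcal H_\beta$ has row sums $\lesssim\tau^{1-d/2}$. By Lemma 3(2), its column sums are $\lesssim\tau^{d/2}$. Its norm is therefore $\lesssim2^{-|\alpha-\beta|/2}$, which is summable over $\alpha-\beta$.

**Step 2.** Step 1 proves (8) for families that vanish on the levels $0$ and $\ell$. The triangle inequality and (7) then give the first estimate in general. The terms missing in the second estimate are $a(w_0,\sum_{m\ge1}v_m)$ and $a(\sum_{0<m'<\ell}w_{m'},v_\ell)$. The first estimate bounds both. ∎

We apply (8) to the family of projections of $v$ and use $\zeta_{\mathcal W}(v)^2\le\|v\|_a\|\mathcal S_{\mathcal W}v\|_a$. This yields
$$\|\mathcal S_{\mathcal W}v\|_a\lesssim\zeta_{\mathcal W}(v)\lesssim\|v\|_a\qquad\text{for all }v\in H_0^1(\Omega). \tag{9}$$
We also use the stable decomposition of [IMPS24, Proposition 5.5]. It states that every $v\in\mathcal X_\ell^p$ is the sum of a family $\mathbf v$ for the choice $\mathrm{loc}$ with $|\mathbf v|\lesssim\|v\|_a$, uniformly in $p$ and in the hierarchy. Since then $\|v\|_a^2\le\zeta_{\rm loc}(v)|\mathbf v|$, it follows that
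$$\|v\|_a\lesssim\zeta_{\rm loc}(v)\qquad\text{for all }v\in\mathcal X_\ell^p. \tag{10}$$

The next two lemmas reduce the comparison of $\zeta_{\mathcal W}$ and $\zeta_{\rm loc}$ to one scalar inequality per vertex. For $v\in H_0^1(\Omega)$ and $z\in\mathcal V_\ell$, define
$$r_{z,j}:=a(v,\psi_{z,j}),\qquad b_{z,j}:=H_{z,j}^{1-d/2}|r_{z,j}|,\qquad D_z^2:=\sum_{j=1}^{n(z)}H_{z,j}^{2-d}\,|r_{z,j}-r_{z,j-1}|^2.$$

**Lemma 5 (The hierarchical basis controls all increments).** *It holds that*
$$\sum_{z\in\mathcal V_\ell}\Big(D_z^2+\sum_{j\text{ used at }z}b_{z,j}^2\Big)\lesssim\zeta_{\mathcal W}(v)^2, \tag{11}$$
$$\|\mathcal G_\ell v\|_a^2\lesssim\zeta_{\mathcal W}(v)^2+\sum_{z\in\mathcal V_\ell}\sum_{j=0}^{n(z)}b_{z,j}^2. \tag{12}$$

**Proof.** For $z\in\mathcal V_0$, we have $r_{z,0}=a(\mathcal P_0v,\varphi_{0,z})$, so $\sum_{z\in\mathcal V_0}b_{z,0}^2\lesssim\|\mathcal P_0v\|_a^2$. Every other used function is some $\varphi_{m,z}$ with $z\in\mathcal W_m$, and (3) gives $b_{z,j}\lesssim\|\mathcal P_{m,z}v\|_a$. This bounds the sum over the used indices.

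By (2), the sum in (6) has boundedly many nonzero terms, and each of them satisfies $h_{m,y}\simeq h_{m,z}$. Its coefficients lie in $[0,1]$. With $m=m_j$, we obtain
$$H_{z,j}^{2-d}|r_{z,j}-r_{z,j-1}|^2\lesssim\sum_{y\in\mathcal N_m,\ \varphi_{m-1,z}(y)\ne0}b_{y,0}^2.$$
On summing over $z$ and $j$, each $y$ occurs at most $d+1$ times. Since the index $0$ is always used, (11) follows.

By (4), every local space that occurs in $\zeta_{\rm loc}$ but not in $\zeta_{\mathcal W}$ is trivial or spanned by one function $\psi_{z,j}$. Each such function occurs at most twice. Hence (10) implies (12). ∎

**Lemma 6 (Discrete Hardy and Poincaré inequalities).** *Let $z\in\mathcal V_\ell$ and $n=n(z)$. If $d=3$, then*
$$\sum_{j=0}^nb_{z,j}^2\lesssim b_{z,n}^2+D_z^2\qquad\text{and}\qquad b_{z,n}^2\lesssim\frac{H_{z,i}}{H_{z,n}}\,(b_{z,i}^2+D_z^2)\quad\text{for }0\le i\le n. \tag{13}$$
*If $d=2$, then*
$$\sum_{j=0}^nb_{z,j}^2\le(1+g(z))^2\Big(D_z^2+\sum_{j\text{ used at }z}b_{z,j}^2\Big). \tag{14}$$

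**Proof.** We omit the index $z$. For $d=3$, Lemma 3(1) gives
$$b_{j-1}\le\kappa_2^{1/2}\big(b_j+H_j^{-1/2}|r_j-r_{j-1}|\big)\qquad\text{for }1\le j\le n.$$
The Euclidean norm of $b=(b_j)_j$ thus satisfies $|b|\le b_n+\kappa_2^{1/2}(|b|+D)$. This proves the first estimate. The second follows from
$$|r_n|\le|r_i|+\sum_{j>i}|r_j-r_{j-1}|\le H_i^{1/2}b_i+\Big(\sum_{j>i}H_j\Big)^{1/2}D\lesssim H_i^{1/2}(b_i+D).$$

For $d=2$, we have $b_j=|r_j|$. Split $\{0,\dots,n\}$ into blocks, each consisting of a used index $i$ and the unused indices directly following it. A block $I$ has at most $1+g$ members. For $j\in I$,
$$r_j^2\le(1+g)\Big(r_i^2+\sum_{j'\in I\setminus\{i\}}|r_{j'}-r_{j'-1}|^2\Big).$$
Summation over $j\in I$ and over the blocks proves (14). ∎

For later use, we note that (11), (12), and the first estimate in (13) give
$$\|\mathcal G_\ell v\|_a^2\lesssim\zeta_{\rm HB}(v)^2+\sum_{z\in\mathcal V_\ell}h_{\ell,z}^{-1}\,a(v,\varphi_{\ell,z})^2\qquad\text{for }d=3,\ p=1. \tag{15}$$

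### 3.3. Proof of Theorem 1

The proof has four steps.

**Step 1 (largest eigenvalue and lower bound).** Estimate (9) gives $\lambda_{\max}\lesssim1$, and any nonzero $v\in\mathcal X_0^1$ shows $\lambda_{\max}\ge1$. We insert (13) with $i=j(z)$, or (14), into (12) and apply (11). This yields
$$\|v\|_a^2\lesssim\Lambda_{\mathcal W}\,\zeta_{\mathcal W}(v)^2\qquad\text{for all }v\in\mathcal X_\ell^p.$$
It remains to prove $\lambda_{\min}\lesssim\Lambda_{\mathcal W}^{-1}$.

**Step 2 (sharpness for $d=3$).** If $p\ge2$, then $\Lambda_{\mathcal W}=1$ and there is nothing to show. Let $p=1$, and let $z$ attain the maximum in the definition of $\Lambda_{\mathcal W}$. Define $v\in\mathcal X_\ell^1$ by $a(v,w)=w(z)$ for all $w\in\mathcal X_\ell^1$. The choice $w=\varphi_{\ell,z}$ shows $\|v\|_a^2\gtrsim h_{\ell,z}^{-1}$.

Norm equivalence on $\mathcal X_0^1$ gives $\|\mathcal P_0v\|_a^2\lesssim1\lesssim H_{z,0}^{-1}$. By Lemma 3(2)–(3), we have $\sum_{y\ne z}\sum_iH_{y,i}^{-1}\psi_{y,i}(z)^2\lesssim H_{z,0}^{-1}$. Therefore,
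$$\zeta_{\mathcal W}(v)^2\lesssim\sum_{i=0}^{j(z)}H_{z,i}^{-1}\lesssim H_{z,j(z)}^{-1}\lesssim\Lambda_{\mathcal W}^{-1}\|v\|_a^2.$$

**Step 3 (a test function for $d=2$).** Let $t\ge1$, and suppose that all indices in $I=\{i+1,\dots,i+2t\}$ are unused at $z$. Write $H_j:=H_{z,j}$ and $\Omega_j:=\operatorname{supp}\psi_{z,j}$, so that $|\Omega_j|=H_j^2$. Let $\varepsilon_j:=-1$ for the first $t$ indices in $I$ and $\varepsilon_j:=1$ for the others. Define $v\in H_0^1(\Omega)$ by
$$a(v,w)=\int_\Omega f_tw\quad\text{for all }w\in H_0^1(\Omega),\qquad\text{where }f_t:=\sum_{j\in I}\varepsilon_jH_j^{-2}\mathbf 1_{\Omega_j}.$$
For $\psi\in\mathcal H$ of size $h$, we split
$$a(v,\psi)=M(\psi)+E(\psi),\qquad M(\psi):=\psi(z)\sum_{j\in I,\ H_j\le h}\varepsilon_j,\qquad E(\psi):=\sum_{j\in I}\varepsilon_jE_j(\psi).$$
Here, $E_j(\psi)$ is the mean over $\Omega_j$ of $\psi-\psi(z)$ if $H_j\le h$, and of $\psi$ otherwise.

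We have $|E_j(\psi)|\lesssim\min\{H_j/h,(h/H_j)^2\}$, and $E_j(\psi)=0$ unless the support of $\psi$ meets $\Omega_j$. Lemma 3(2) gives
$$\Big(\sum_{\psi\in\mathcal H_\alpha}E_j(\psi)^2\Big)^{1/2}\lesssim c_{\alpha j}:=\min\{2^\alpha H_j,(2^\alpha H_j)^{-1}\}.$$
By Lemma 3(1), the row and column sums of $(c_{\alpha j})$ are bounded. Hence
$$\sum_{\psi\in\mathcal H}E(\psi)^2\lesssim\sum_\alpha\Big(\sum_{j\in I}c_{\alpha j}\Big)^2\lesssim\sum_{j\in I}\sum_\alpha c_{\alpha j}\lesssim t.$$

The value $M(\psi_{z,j})$ vanishes for $j\notin I$. For $j\in I$, it takes each of the values $1,\dots,t$.

Now let $\psi$ belong to another vertex and satisfy $M(\psi)\ne0$. Lemma 3(3) gives $h\gtrsim H_0$, and $\sum_j\varepsilon_j=0$ gives $h<H_0$. By Lemma 3(2), there are boundedly many such $\psi$. Each satisfies $|M(\psi)|\le\#\{j\in I:H_j>h\}\lesssim1$. Altogether,
$$\sum_{y\in\mathcal V_\ell}\ \sum_{j\text{ used at }y}b_{y,j}^2\lesssim t\qquad\text{and}\qquad\sum_jb_{z,j}^2\ge\frac{t^3}6-Ct. \tag{16}$$

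**Step 4 (sharpness for $d=2$).** For $w\in\mathcal X_0^1$, the identity $\sum_j\varepsilon_j=0$ gives
$$|a(v,w)|\lesssim\sum_{j\in I}H_j\|\nabla w\|_{L^\infty(\Omega)}\lesssim\|w\|_a.$$
Thus $\|\mathcal P_0v\|_a\lesssim1$. On the finest level, the Friedrichs inequality on patches yields, independently of $p$,
$$\sum_{y\in\overline{\mathcal V}_\ell}\|\mathcal P_{\ell,y}v\|_a^2\lesssim\sum_{T\in\mathcal T_\ell}|T|\,\|f_t\|_{L^2(T)}^2\lesssim t.$$
To see the last bound, let $T\subseteq\Omega_{i+1}$ and let $j\in I$ be maximal with $T\subseteq\Omega_j$. Then $|T|\le H_j^2$ and $|f_t|\lesssim H_j^{-2}$ a.e. on $T$, so $T$ contributes $\lesssim|T|/|\Omega_j|$.

For the choice $\mathrm{loc}$, all indices are used. Hence (11) and (9) give $\sum_jb_{z,j}^2\lesssim\|\mathcal G_\ell v\|_a^2$. With (16), we find a constant $t_0\ge1$ such that
$$\zeta_{\mathcal W}(v)^2\lesssim t\qquad\text{and}\qquad\|\mathcal G_\ell v\|_a^2\gtrsim t^3\qquad\text{if }t\ge t_0. \tag{17}$$
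Take $t=\lfloor\max_zg(z)/2\rfloor$. If $t\ge t_0$, then $\lambda_{\min}\lesssim t^{-2}\simeq\Lambda_{\mathcal W}^{-1}$. Otherwise, $\Lambda_{\mathcal W}\simeq1$ and $\lambda_{\min}\le\lambda_{\max}\lesssim1$. This proves (5), and the table follows by evaluating $\Lambda_{\mathcal W}$. ∎

### 3.4. The infinite hierarchical basis

**Corollary 7 (Frame property).** *Let $(\mathcal T_m)_{m\ge0}$ be an NVB hierarchy whose maximal mesh size tends to zero. If $d=3$, then*
$$\|v\|_a^2\simeq\sum_{m=0}^\infty\sum_{z\in\mathcal N_m}\frac{a(v,\varphi_{m,z})^2}{\|\varphi_{m,z}\|_a^2}\qquad\text{for all }v\in H_0^1(\Omega).$$
*If $d=2$, then no multiple of the series bounds $\|v\|_a^2$ for all $v$.*

**Proof.** The partial sum up to level $\ell$ is equivalent to $\zeta_{\rm HB}(v)^2$. By (9), the series is $\lesssim\|v\|_a^2$ and thus continuous in $v$.

Let $d=3$, and suppose first that $a(v,\cdot)$ is represented by a function $\tilde f\in L^2(\Omega)$. The last sum in (15) is then $\lesssim\max_zh_{\ell,z}^2\|\tilde f\|_{L^2(\Omega)}^2$. It tends to zero, while $\mathcal G_\ell v\to v$. Such $v$ are dense in $H_0^1(\Omega)$, which proves the claim.

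For $d=2$, fix $z\in\mathcal V_0$ and $t\ge t_0$. Since $n(z)\to\infty$, Step 3 above applies with $i=0$ for all large $\ell$, and its function $v$ does not depend on $\ell$. By (17), the series is $\lesssim t$, while $\|v\|_a^2\gtrsim t^3$. ∎

## 4. Multigrid with general smoothing sets

### 4.1. V-cycle and corresponding main result

For the choice $\mathrm{loc}$, the following is the V-cycle of [IMPS24, HMP26]. All projections in it can be computed from the residual.

**Algorithm A (V-cycle).** **Input:** $u_\ell\in\mathcal X_\ell^p$, with error $e:=u_\ell^\star-u_\ell$.

1. **Coarse solve:** Set $\rho_0:=\mathcal P_0e$, $\lambda_0:=1$, and $\sigma_0:=\rho_0$.
2. **Local corrections:** For $m=1,\dots,\ell$, compute $\rho_{m,z}:=\mathcal P_{m,z}(e-\sigma_{m-1})$ for all $z\in\mathcal W_m$. Set $\rho_m:=\sum_z\rho_{m,z}$ and $\sigma_m:=\sigma_{m-1}+\lambda_m\rho_m$.

**Output:** $\Phi_{\mathcal W}(u_\ell):=u_\ell+\sigma_\ell$.

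Let $s_0:=\|\rho_0\|_a^2$ and $s_m:=\sum_z\|\rho_{m,z}\|_a^2=a(e-\sigma_{m-1},\rho_m)$. Levels with $\rho_m=0$ have $s_m=0$ and are skipped. Otherwise, line search gives the step-size $\nu_m:=s_m/\|\rho_m\|_a^2$, and (7) shows $\nu_m\ge(d+1)^{-1}$. We allow step-sizes that are functions of the residual and satisfy, for some fixed $\bar\lambda$,
$$(d+1)^{-1}\le\lambda_m\le\nu_m\quad\text{for }1\le m\le\ell,\qquad\lambda_m\le\bar\lambda\quad\text{for }1\le m<\ell. \tag{18}$$
This covers both rules in [HMP26], namely line search with cut-off at $d+1$ and the fixed value $(d+1)^{-1}$.

**Theorem 8 (Contraction of multigrid and GPCG).** *Suppose (4) and (18). There is $c>0$, depending only on $\Omega$, $\mathcal T_0$, $\mathbf K$, and $\bar\lambda$, such that*
$$\|u_\ell^\star-\Phi_{\mathcal W}(u_\ell)\|_a^2\le(1-c/\Lambda_{\mathcal W})\,\|u_\ell^\star-u_\ell\|_a^2\qquad\text{for all }u_\ell\in\mathcal X_\ell^p. \tag{19}$$
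*Every step of GPCG preconditioned by Algorithm A satisfies the same bound. In particular, for $d=3$ and the choice $\mathrm{new}$, both solvers contract robustly in $h$ and $p$. For the fixed step-sizes $\lambda_m=(d+1)^{-1}$, the exact contraction factor $q$ of Algorithm A satisfies $1-q^2\simeq\Lambda_{\mathcal W}^{-1}$.*

**Remark 9.** For the choice $\mathrm{new}$, line search needs no cut-off. Indeed, for $1\le m<\ell$, the function $\rho_m$ vanishes at all vertices of $\mathcal T_{m-1}$. With (2) and (3), this gives
$$s_m\lesssim\sum_{T\in\mathcal T_{m-1}}|T|\,\|\nabla\rho_m\|_{L^\infty(T)}^2\lesssim\|\rho_m\|_a^2.$$
Hence $\nu_m\lesssim1$, and $\lambda_m=\nu_m$ satisfies (18).

### 4.2. Proof of Theorem 8

**Step 1 (contraction).** Given Theorem 1, the argument follows [IMPS24]; see [FHMP26] for an abstract version. Since $\lambda_m\le\nu_m$, the correction on level $m$ lowers the squared error by $2\lambda_ms_m-\lambda_m^2\|\rho_m\|_a^2\ge\lambda_ms_m$. Thus
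$$\delta^2:=\|e\|_a^2-\|e-\sigma_\ell\|_a^2\ge\sum_{m=0}^\ell\lambda_ms_m\ge\frac1{d+1}\sum_{m=0}^\ell s_m.$$
Consider the family $v_0=\mathcal P_0e$, $v_{m,z}=\mathcal P_{m,z}e$, which has $|\mathbf v|=\zeta_{\mathcal W}(e)$. By (8) and (18),
$$\zeta_{\mathcal W}(e)^2=a(\rho_0,v_0)+\sum_{m,z}a(\rho_{m,z},v_{m,z})+\sum_{m'<m}a(\lambda_{m'}\rho_{m'},v_m)\lesssim(1+\bar\lambda)\,\delta\,\zeta_{\mathcal W}(e).$$
Note that $\lambda_\ell$ does not occur here. Theorem 1 now gives $\|e\|_a^2\lesssim(1+\bar\lambda)^2\Lambda_{\mathcal W}\delta^2$, which is (19).

If a possibly nonlinear residual correction contracts the energy error by a factor $q<1$, then so does each step of GPCG with this correction as preconditioner. This is [Bla02, Theorem 3.4]; see also [HMP26, Section 3.2].

**Step 2 (sharpness).** For the fixed step-sizes, we have $\lambda_m\le1$, and hence
$$\delta^2\le2a(e,\sigma_\ell)\le2\zeta_{\mathcal W}(e)\Big(\sum_{m=0}^\ell\lambda_m^2s_m\Big)^{1/2}\le2\zeta_{\mathcal W}(e)\,\delta.$$
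For an eigenfunction $e\in\mathcal X_\ell^p$ of $\mathcal S_{\mathcal W}$ with the smallest eigenvalue, Theorem 1 yields $\delta^2\lesssim\Lambda_{\mathcal W}^{-1}\|e\|_a^2$. ∎

## 5. Adaptive FEM with the unmodified hierarchical basis

### 5.1. Algorithm and corresponding main result

Throughout this section, $d=3$ and $p=1$. We use the residual estimator
$$\eta_\ell(T,v)^2:=|T|^{2/3}\|f+\operatorname{div}(\mathbf K\nabla v)\|_{L^2(T)}^2+|T|^{1/3}\|[\![\mathbf K\nabla v]\!]\cdot\mathbf n\|_{L^2(\partial T\cap\Omega)}^2.$$
We write $\eta_\ell(\mathcal U,v)^2:=\sum_{T\in\mathcal U}\eta_\ell(T,v)^2$ and $\eta_\ell(v):=\eta_\ell(\mathcal T_\ell,v)$. The next algorithm is the one from [GHPS21, HMP26], and only the preconditioner differs. On level $0$, we set $\mathcal S_{\rm HB}:=\mathcal P_0$.

**Algorithm B (AFEM with hierarchical basis PCG).** **Input:** $\mathcal T_0$, $u_0^0:=0$, $0<\theta\le1$, $C_{\rm mark}\ge1$, and $\mu>0$. For $\ell=0,1,2,\dots$:

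1. **Solve & Estimate:** Starting from $u_\ell^0$, compute the PCG iterates $u_\ell^1,u_\ell^2,\dots$ with preconditioner $\mathbf B_{\rm HB}$. Stop at the first index $k=:\underline k\ge1$ with $\|u_\ell^k-u_\ell^{k-1}\|_a\le\mu\,\eta_\ell(u_\ell^k)$.
2. **Mark:** Choose $\mathcal M_\ell\subseteq\mathcal T_\ell$ with $\theta\,\eta_\ell(u_\ell^{\underline k})^2\le\eta_\ell(\mathcal M_\ell,u_\ell^{\underline k})^2$ whose cardinality is minimal up to the factor $C_{\rm mark}$.
3. **Refine:** Set $\mathcal T_{\ell+1}:=\mathtt{refine}(\mathcal T_\ell,\mathcal M_\ell)$ and $u_{\ell+1}^0:=u_\ell^{\underline k}$.

PCG reaches $u_\ell^\star$ after finitely many steps and is then continued constantly, so the inner loop terminates. Let $\mathcal Q$ be the lexicographically ordered set of all $(\ell,k)$ with $0\le k\le\underline k=\underline k[\ell]$, and let $|\ell,k|$ be the position of $(\ell,k)$ in $\mathcal Q$. The quasi-error and the total cost are
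$$\mathsf H_\ell^k:=\|u_\ell^\star-u_\ell^k\|_a+\eta_\ell(u_\ell^\star),\qquad\operatorname{cost}(\ell,k):=\sum_{(\ell',k')\le(\ell,k)}\#\mathcal T_{\ell'}.$$
With $\mathbb T_N$ the set of conforming NVB refinements of $\mathcal T_0$ with at most $N$ additional elements, let
$$\|u^\star\|_{\mathbb A_s}:=\sup_{N\in\mathbb N_0}\Big((N+1)^s\min_{\mathcal T_{\rm opt}\in\mathbb T_N}\eta_{\rm opt}(u_{\rm opt}^\star)\Big).$$

**Theorem 10 (Optimal complexity without uniform contraction).** *Let $d=3$ and $p=1$.*

1. *For all $0<\theta\le1$ and $\mu>0$, there are $C_{\rm lin}\ge1$ and $0<q_{\rm lin}<1$ such that*
$$\mathsf H_{\ell'}^{k'}\le C_{\rm lin}\,q_{\rm lin}^{|\ell',k'|-|\ell,k|}\,\mathsf H_\ell^k\qquad\text{for all }(\ell,k)\le(\ell',k')\text{ in }\mathcal Q. \tag{20}$$
2. *There is $\theta^\star>0$ with the following property. For all $0<\theta\le\theta^\star$, $C_{\rm mark}\ge1$, and $s>0$, there is $\mu^\star>0$ such that $0<\mu\le\mu^\star$ implies*
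$$\sup_{(\ell,k)\in\mathcal Q}\operatorname{cost}(\ell,k)^s\,\mathsf H_\ell^k\le C_{\rm opt}\max\{\|u^\star\|_{\mathbb A_s},\mathsf H_0^0\}. \tag{21}$$

*The threshold $\theta^\star$ depends only on $\Omega$, $\mathcal T_0$, and $\mathbf K$. In addition, $C_{\rm lin}$ and $q_{\rm lin}$ depend on $\theta,\mu$; the threshold $\mu^\star$ on $\theta,C_{\rm mark},s$; and $C_{\rm opt}$ on $\theta,\mu,C_{\rm mark},s$.*

The condition numbers do blow up along Algorithm B. For example, let $\mathbf K=\mathbf I$ and $f=1$. Then $\eta_\ell(u_\ell^\star)^2\ge\sum_T|T|^{5/3}$, so (20) forces the maximal mesh size to zero. By Theorem 1, the condition number of $\mathbf B_{\rm HB}\mathbf A_\ell$ tends to infinity.

### 5.2. Auxiliary results

We use the following properties of the estimator from [CKNS08, CFPP14]. Let $\mathcal T_H$ be a conforming NVB refinement of $\mathcal T_0$, and let $\mathcal T_h$ be one of $\mathcal T_H$. Let $v_H,v_h$ be corresponding discrete functions and $\mathcal U\subseteq\mathcal T_H\cap\mathcal T_h$.

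- **(A1)** $|\eta_h(\mathcal U,v_h)-\eta_H(\mathcal U,v_H)|\le C_{\rm stab}\|v_h-v_H\|_a$.
- **(A2)** $\eta_h(\mathcal T_h\setminus\mathcal T_H,v_H)\le q_{\rm red}\,\eta_H(\mathcal T_H\setminus\mathcal T_h,v_H)$ with $q_{\rm red}=2^{-1/6}$.
- **(A3)** $\|u^\star-u_H^\star\|_a\le C_{\rm rel}\,\eta_H(u_H^\star)$.
- **(A4)** $\|u_h^\star-u_H^\star\|_a\le C_{\rm drel}\,\eta_H(\mathcal T_H\setminus\mathcal T_h,u_H^\star)$.

They imply $\eta_h(u_h^\star)\le C_{\rm mon}\eta_H(u_H^\star)$. Any two conforming NVB refinements $\mathcal T,\mathcal T'$ of $\mathcal T_0$ have a common refinement with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ elements [Ste07, CKNS08]. The closure estimate of [BDD04, Ste08] reads
$$\#\mathcal T_\ell\le t_\ell:=\#\mathcal T_0+C_{\rm cls}\sum_{m<\ell}\#\mathcal M_m. \tag{22}$$

Let $e^k:=u_\ell^\star-u_\ell^k$ and $\mathcal K_k:=\operatorname{span}\{\mathcal S_{\rm HB}e^0,\dots,\mathcal S_{\rm HB}^ke^0\}$. The PCG iterate is characterized by $u_\ell^k\in u_\ell^0+\mathcal K_k$ and the $a$-orthogonality of $e^k$ to $\mathcal K_k$. Together with Galerkin orthogonality, this gives
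$$\|u^\star-u_\ell^j\|_a^2=\|u^\star-u_\ell^k\|_a^2+\|u_\ell^k-u_\ell^j\|_a^2\qquad\text{for }0\le j\le k. \tag{23}$$

For a uniformly contractive solver, the last update bounds the algebraic error. The following lemma replaces this property. For $L\in\mathbb N_0$, let $\mathcal O_\ell^L$ be the set of elements of $\mathcal T_\ell$ that contain a vertex $z\in\mathcal V_\ell$ with $n(z)>L$.

**Lemma 11 (Localization of the undetected algebraic error).** *There are constants $C_{\rm old},C_{\rm alg}$, depending only on $\Omega$, $\mathcal T_0$, and $\mathbf K$, such that for all $L,\ell\ge0$ and $k\ge1$,*
$$\#\mathcal O_\ell^L\le\frac{C_{\rm old}}{L+1}\,\#\mathcal T_\ell, \tag{24}$$
$$\|u_\ell^\star-u_\ell^k\|_a\le C_{\rm alg}\Big(\eta_\ell(\mathcal O_\ell^L,u_\ell^k)+\kappa_1^{-L/2}\,\|u_\ell^k-u_\ell^{k-1}\|_a\Big). \tag{25}$$

**Proof.** Estimate (24) follows from Lemma 3(4) and shape regularity. For $\ell=0$, the left-hand side of (25) vanishes. Let $\ell\ge1$.

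**Step 1.** Since $\mathcal S_{\rm HB}e^{k-1}\in\mathcal K_k$ is orthogonal to $e^k$, estimate (9) shows
$$\zeta_{\rm HB}(e^{k-1})^2=a(u_\ell^k-u_\ell^{k-1},\mathcal S_{\rm HB}e^{k-1})\lesssim\|u_\ell^k-u_\ell^{k-1}\|_a\,\zeta_{\rm HB}(e^{k-1}).$$
With the triangle inequality and (9), we obtain $\zeta_{\rm HB}(e^k)\lesssim\|u_\ell^k-u_\ell^{k-1}\|_a$.

**Step 2.** We apply (15) to $v=e^k$. The last sum there equals $\sum_zb_{z,n(z)}^2$. If $n(z)\le L$, then $H_{z,0}/H_{z,n(z)}\le\kappa_1^{-L}$. Hence (13) with $i=0$ and (11) give
$$\sum_{n(z)\le L}b_{z,n(z)}^2\lesssim\kappa_1^{-L}\,\zeta_{\rm HB}(e^k)^2.$$
For the other vertices, we integrate $a(e^k,\varphi_{\ell,z})=\int_\Omega f\varphi_{\ell,z}-a(u_\ell^k,\varphi_{\ell,z})$ by parts on each element. The $L^2$-norm of $\varphi_{\ell,z}$ is $\lesssim h_{\ell,z}^{3/2}$ on elements and $\lesssim h_{\ell,z}$ on faces. Thus $b_{z,n(z)}^2\lesssim\sum_{T\ni z}\eta_\ell(T,u_\ell^k)^2$, and
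$$\sum_{n(z)>L}b_{z,n(z)}^2\lesssim\eta_\ell(\mathcal O_\ell^L,u_\ell^k)^2.$$
Together with Step 1, this proves (25). ∎

### 5.3. Proof of Theorem 10

We combine Lemma 11 with the contraction argument of [CKNS08], the summability argument of [BFM+25], and the comparison with optimal meshes from [Ste07]. Abbreviate
$$E_\ell^k:=\|u^\star-u_\ell^k\|_a,\qquad\eta_\ell^k:=\eta_\ell(u_\ell^k),\qquad\Delta_\ell^k:=\|u_\ell^k-u_\ell^{k-1}\|_a.$$
For $k=\underline k$, we omit the upper index. In this proof, hidden constants may also depend on the parameters, as stated in the theorem. The constants $C_1,C_2$ below depend only on $\Omega$, $\mathcal T_0$, and $\mathbf K$.

**Step 1 (contraction from mesh to mesh).** By (A3), (A1), and (25) with $L=0$,
$$E_\ell^k\le C_1(\eta_\ell^k+\Delta_\ell^k)\qquad\text{for }k\ge1. \tag{26}$$
The stopping criterion thus gives $E_\ell^2\le A\eta_\ell^2$ with $A:=4C_1^2\max\{1,\mu\}^2$.

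Let $q_\theta:=(1-(1-q_{\rm red}^2)\theta)^{1/2}$. The marking criterion and (A1)–(A2) yield
$$\eta_{\ell+1}^k\le q_\theta\eta_\ell+C_{\rm stab}\|u_{\ell+1}^k-u_{\ell+1}^0\|_a.$$
With $\beta:=(1-q_\theta)/C_{\rm stab}^2$, convexity of the square gives
$$\beta(\eta_{\ell+1}^k)^2\le q_\theta\beta\eta_\ell^2+\|u_{\ell+1}^k-u_{\ell+1}^0\|_a^2.$$
Define $Z_\ell^k:=(E_\ell^k)^2+\beta(\eta_\ell^k)^2$. By (23) and $E_{\ell+1}^0=E_\ell$,
$$Z_{\ell+1}^k\le E_\ell^2+q_\theta\beta\eta_\ell^2\le q_{\rm lev}Z_\ell\quad\text{for all }k\ge0,\qquad q_{\rm lev}:=\frac{A+q_\theta\beta}{A+\beta}<1. \tag{27}$$
It is important that $q_{\rm lev}$ does not depend on $\mu$ as long as $\mu\le1$. Moreover, (23), (A1), and (A3) show
$$Z_\ell^k\lesssim Z_\ell^j\quad\text{for }j\le k,\qquad\text{and}\qquad Z_\ell^k\simeq(\mathsf H_\ell^k)^2. \tag{28}$$

**Step 2 (full R-linear convergence).** For $1\le k<\underline k$, the stopping criterion fails, so $\eta_\ell^k<\mu^{-1}\Delta_\ell^k$. By (26) and (23),
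$$Z_\ell^k\lesssim(\Delta_\ell^k)^2=(E_\ell^{k-1})^2-(E_\ell^k)^2.$$
Fix $(\ell,k)\in\mathcal Q$. Since $E$ is nonincreasing along $\mathcal Q$, the later terms $Z_{\ell'}^{k'}$ with $1\le k'<\underline k[\ell']$ sum to $\lesssim(E_\ell^k)^2$. By (27) and (28), the later terms with $k'\in\{0,\underline k[\ell']\}$ sum to $\lesssim Z_\ell\lesssim Z_\ell^k$. Hence there is $C>1$ with
$$\sum_{(\ell',k')\ge(\ell,k)}Z_{\ell'}^{k'}\le C\,Z_\ell^k.$$
These tails therefore shrink at least by the factor $1-1/C$ from one index to the next. With (28), this proves (20).

**Step 3 (a set that satisfies the marking criterion).** Suppose $\|u^\star\|_{\mathbb A_s}<\infty$ and $\eta_\ell>0$, and write $v:=u_\ell^{\underline k}$. Let $N\in\mathbb N_0$ be minimal with $C_{\rm mon}\|u^\star\|_{\mathbb A_s}(N+1)^{-s}\le\eta_\ell/4$. Let $\mathcal T_h$ be the coarsest common refinement of $\mathcal T_\ell$ and an optimal mesh in $\mathbb T_N$. Then $\mathcal R:=\mathcal T_\ell\setminus\mathcal T_h$ satisfies
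$$\#\mathcal R\le\#\mathcal T_h-\#\mathcal T_\ell\le N\le\big(4C_{\rm mon}\|u^\star\|_{\mathbb A_s}/\eta_\ell\big)^{1/s},\qquad\text{and}\qquad\eta_h(u_h^\star)\le\eta_\ell/4. \tag{29}$$
By (A1) and (A4),
$$\eta_\ell\le\eta_\ell(\mathcal R,v)+\eta_h(u_h^\star)+C_{\rm stab}\|u_h^\star-v\|_a,$$
$$\|u_h^\star-v\|_a\le C_{\rm drel}\,\eta_\ell(\mathcal R,v)+(1+C_{\rm drel}C_{\rm stab})\|u_\ell^\star-v\|_a.$$
We insert (25), (29), and the stopping criterion. This gives a constant $C_2\ge1$, independent of $L$, such that
$$\tfrac34\eta_\ell\le C_2\Big(\eta_\ell(\mathcal R\cup\mathcal O_\ell^L,v)+\kappa_1^{-L/2}\mu\,\eta_\ell\Big). \tag{30}$$

We now fix the parameters. Set $\theta^\star:=(2C_2)^{-2}$, let $\theta\le\theta^\star$, and take the corresponding $q_{\rm lev}$ for $\mu\le1$. Choose $L$ so large that
$$\varrho:=(1+\varepsilon)\,q_{\rm lev}^{1/(2s)}<1,\qquad\text{where }\varepsilon:=\frac{C_{\rm cls}C_{\rm mark}C_{\rm old}}{L+1}.$$
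Finally, set $\mu^\star:=\kappa_1^{L/2}/(4C_2)\le1$.

For $\mu\le\mu^\star$, estimate (30) gives $\eta_\ell\le2C_2\,\eta_\ell(\mathcal R\cup\mathcal O_\ell^L,v)$. Hence $\mathcal R\cup\mathcal O_\ell^L$ satisfies the marking criterion, and
$$\#\mathcal M_\ell\le C_{\rm mark}(\#\mathcal R+\#\mathcal O_\ell^L).$$
With (22), (24), (29), and $Z_\ell\le(A+\beta)\eta_\ell^2$, we obtain a constant $C_3$ such that
$$t_{\ell+1}Z_\ell^{1/(2s)}\le(1+\varepsilon)\,t_\ell Z_\ell^{1/(2s)}+C_3\|u^\star\|_{\mathbb A_s}^{1/s}. \tag{31}$$
If $\eta_\ell=0$, then $Z_\ell=0$ and (31) holds trivially.

**Step 4 (optimal complexity).** Let $x_\ell:=t_\ell Z_\ell^{1/(2s)}$. By (27) and (31),
$$t_{\ell+1}(Z_{\ell+1}^k)^{1/(2s)}\le\varrho\,x_\ell+C_3\|u^\star\|_{\mathbb A_s}^{1/s}\qquad\text{for all }(\ell+1,k)\in\mathcal Q.$$
The case $k=\underline k$ and induction give $x_\ell\le x_0+C_3(1-\varrho)^{-1}\|u^\star\|_{\mathbb A_s}^{1/s}$ for all $\ell$. We insert this into the previous estimate and use (28), which also covers level $0$. This shows
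$$\mathsf M:=\sup_{(\ell,k)\in\mathcal Q}(\#\mathcal T_\ell)^s\,\mathsf H_\ell^k\lesssim\max\{\|u^\star\|_{\mathbb A_s},\mathsf H_0^0\}.$$
If $\mathsf H_\ell^k>0$, then all earlier quasi-errors are positive by (20), and
$$\operatorname{cost}(\ell,k)\le\mathsf M^{1/s}\sum_{(\ell',k')\le(\ell,k)}(\mathsf H_{\ell'}^{k'})^{-1/s}\le\frac{(C_{\rm lin}\mathsf M)^{1/s}}{1-q_{\rm lin}^{1/s}}\,(\mathsf H_\ell^k)^{-1/s}.$$
This proves (21). ∎

**Remark 12.** The proof rests on (15), whose two-dimensional analogue fails by Theorem 1. We do not know whether Theorem 10 holds for $d=2$. All results above concern the order of the constants, and we make no claim about which smoothing sets give the shortest run times.
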